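\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\tree}{\mathtt{H}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\dv}{\mathbf{d}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UU}{\mathcal{U}}
\DeclareMathOperator{\Var}{Var}

\title{Subexponential Exact Sampling in Hierarchical Clustering\\ with Sublinear Energies and Size-Penalizing Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The cluster trellis samples exactly from an energy-based posterior over the hierarchical clusterings of $N$ elements in $O(3^N)$ time. We show that subexponential time suffices for a broad class of black-box models. Let the split of a cluster into $L$ and $R$ have potential $|L\cup R|^{-a}e^{-E(L,R)}$, where the energy $E$ is arbitrary subject to $0\le E\le\beta\min(|L|,|R|)^\alpha$, and $a,\alpha\ge0$ and $\beta>0$ are constants. We prove that exact sampling in expected time $2^{o(N)}$ is possible for all such energies \emph{if and only if} $a>0$ and $\alpha<1$. The same holds for estimating the partition function to constant relative error. The lower bounds are unconditional. For $a>0$ and bounded energies, the time is $\exp(O(N^{1-c}))$ with $c=c(a,\beta)>0$. This covers Kingman's coalescent prior with single, complete or average linkage, on any dissimilarities in $[0,1]$ and at any fixed temperature. For average linkage in this setting, the time is $\exp(N^{4/5}\log^{O(1)}N)$. For general bounded energies under the coalescent prior, $c$ must tend to zero as $\beta$ grows, unless 3SAT has a randomized $\exp(n^{1-\Omega(1)})$-time algorithm.
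\end{abstract}

\section{Introduction}

A hierarchy inferred from data, such as a phylogeny, a tree of tumor subtypes or the history of a particle jet, is usually uncertain. A posterior distribution over trees describes that uncertainty, provided that we can sample from it and normalize it. We study these two tasks in the model of Greenberg, Macaluso et al.~\cite{trellis}.

\begin{definition}[Energy-based Hierarchical Clustering]
A \emph{hierarchy} $\tree$ on a set $X$ of $N$ elements is a rooted binary tree with leaf set $X$ and unordered children. We identify each node with its set of leaves and call it a \emph{cluster}. The two children $L,R$ of a cluster form a \emph{split}. Given a symmetric potential $\psi(L,R)>0$, put
\[
\phi(\tree)=\prod_{\text{splits }\{L,R\}\text{ of }\tree}\psi(L,R),\qquad
Z(X)=\sum_{\tree}\phi(\tree),\qquad
P(\tree|X)=\frac{\phi(\tree)}{Z(X)}.
\]
\end{definition}

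There are $(2N-3)!!$ hierarchies. The cluster trellis of \cite{trellis} stores $Z(S)$ for every $S\subseteq X$, using $Z(S)=1$ for singletons and
\begin{equation}\label{eq:trellis}
Z(S)=\sum_{\{L,R\}:\,L\sqcup R=S}\psi(L,R)\,Z(L)\,Z(R).
\end{equation}
It samples exactly by choosing each split in proportion to its term. This takes $O(3^N)$ time, which is also the order of the number of values of $\psi$. Computing $Z(X)$ without error requires reading all of them.

An exact \emph{sampler}, however, need not read its whole input. We ask when it can run in subexponential time. We make no assumption on the dimension of the data or the form of $\psi$, and we restrict only its magnitude.

\begin{definition}[Admissible Potential]\label{def:adm}
Let $a,\alpha\ge0$ and $\beta>0$. A potential is \emph{$(a,\alpha,\beta)$-admissible} if
\[
\psi(L,R)=|L\cup R|^{-a}\,e^{-E(L,R)},\qquad 0\le E(L,R)\le\beta\min(|L|,|R|)^{\alpha}.
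\]
It is \emph{stable} if, in addition, $\alpha=0$ and exchanging an element of $L$ for one outside $L\cup R$ changes $E(L,R)$ by at most $\beta/|L|$.
\end{definition}

The factor $|L\cup R|^{-a}$ is a prior on tree shapes. The uniform prior used in \cite{trellis} has $a=0$, and Kingman's coalescent has $a=1$ (\S\ref{sec:examples}). The constant $\beta$ bounds the inverse temperature and may be arbitrarily large. Even when $\alpha=0$, the total energy of a tree can range over an interval of length $\Theta(N)$, so rejection sampling from the prior can take exponential time.

We count arithmetic operations on real numbers, evaluations of $\exp$, $\log$ and $\psi$, and flips of biased coins at unit cost. Logarithms are natural unless a base is shown.

\paragraph{Contributions of this Paper.} For fixed $a,\alpha,\beta$ we prove the following.
\begin{itemize}
\item \textbf{Exact Posterior Samples in Subexponential Time.} If $a>0$ and $\alpha<1$, the expected time is $2^{o(N)}$. It improves to $\exp(O(N^{1-c}))$ when $\alpha=0$, and to $\exp(N^{4/5}\log^{O(1)}N)$ for stable potentials (Theorem~\ref{thm:main}).
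\item \textbf{Partition Function and Marginals.} Under the same assumptions, an extra factor $O(N/\epsilon^2)$ in time gives $Z(X)$ to relative error $\epsilon$ and all cluster marginals to additive error $\epsilon$ (Corollary~\ref{cor:Z}).
\item \textbf{A Matching Boundary.} If $a=0$ or $\alpha\ge1$, both sampling and estimating $Z(X)$ need $2^{\Omega(N)}$ evaluations of $\psi$ in the worst case. Finding a maximum a posteriori (MAP) hierarchy needs that many for all $a,\alpha,\beta$ (Theorem~\ref{thm:query}).
\end{itemize}

\section{Truncated Cluster Trellis}

The algorithm cuts a hierarchy at a size $K<N$. Below the cut it uses the ordinary trellis. Above the cut it first ignores the data, and then restores their effect by a rejection step. The main difficulty lies at the cut itself, where $X$ must be partitioned into small clusters with nearly the right probabilities.

\subsection{Trellis Data Structure}

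Let $g$ be a function with $\psi(L,R)\le g(|L\cup R|)$ whenever $|L\cup R|>K$. For admissible potentials we take $g(s)=s^{-a}$. Define $\bar\psi(L,R)=g(|L\cup R|)$ on those splits and $\bar\psi=\psi$ on the others. Write $\bar\phi$, $\bar Z$ and $\bar P$ for the resulting tree potential, partition function on $X$, and distribution.

The \emph{blocks} of a hierarchy are its maximal clusters of size at most $K$. A hierarchy is specified by its partition into blocks, a hierarchy on each block, and a \emph{top tree} on the blocks whose internal nodes all have more than $K$ elements. We keep two tables.

The first table holds $Z(B)$ for $|B|\le K$, computed by \eqref{eq:trellis}. Call $B'$ a \emph{swap} of $B$ if it is obtained by exchanging one element of $B$ for one outside $B$. Put
\[
\Lambda=\max\{Z(B')/Z(B): 1\le|B|\le K,\ B'\text{ a swap of }B\}.
\]

The second table is indexed by count vectors $\cv=(c_1,\dots,c_K)$ with $\|\cv\|:=\sum_k kc_k\le N$. It holds the total $\bar\psi$-weight $G(\cv)$ of the top trees on a fixed collection of blocks, $c_k$ of which have size $k$. We have $G=1$ for a single block, and otherwise
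\begin{equation}\label{eq:top}
G(\cv)=\mathbf 1[\|\cv\|>K]\;\frac{g(\|\cv\|)}{2}
\sum_{\substack{\mathbf 0\le\dv\le\cv\\ \dv\ne\mathbf 0,\cv}}\ \prod_{k}\binom{c_k}{d_k}\;G(\dv)\,G(\cv-\dv).
\end{equation}
Both tables take $N^{O(K)}$ time to fill, and both support exact top-down sampling.

\subsection{Sampling the Blocks}

Fix sizes $k_1,\dots,k_r\le K$ with sum $N$. We want an ordered partition $(B_1,\dots,B_r)$ with these sizes, drawn with probability roughly proportional to $\prod_bZ(B_b)$. Choosing each block in proportion to $Z(B)$ would use up the attractive elements too early. We correct for this by estimating the value of the elements that remain.

Let $n_t=k_t+\dots+k_r$. For $S\subseteq X$ with $|S|=n_t$ and for $u\in\mathbb R^S$, write $u(B)=\sum_{i\in B}u_i$ and define
\begin{equation}\label{eq:V}
\Phi_{t,S}(u)=\sum_{b=t}^{r}\log\sum_{\substack{B\subseteq S\\|B|=k_b}}Z(B)e^{u(B)}-u(S),
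\qquad
V_t(S)=\exp\Big(\min_u\Phi_{t,S}(u)-n_t\Big).
\end{equation}
The function $\Phi_{t,S}$ is convex. Let $\widehat V_t(S)$ be a deterministically computed approximation of $V_t(S)$ within a factor $e^{1/N}$.

\begin{algorithm}[h]
\caption{\texttt{SampleBlocks}$(k_1,\dots,k_r)$}\label{alg:blocks}
\begin{algorithmic}
\STATE $S\gets X$ and $t\gets1$
\WHILE{$|S|\ge8\Lambda^2K^2$}
\STATE Draw $B_t\subset S$ of size $k_t$ with probability proportional to $Z(B_t)\,\widehat V_{t+1}(S\setminus B_t)$
\STATE $S\gets S\setminus B_t$ and $t\gets t+1$
\ENDWHILE
\STATE Partition $S$ uniformly at random into $B_t,\dots,B_r$ of sizes $k_t,\dots,k_r$
\RETURN $(B_1,\dots,B_r)$ and the probability $Q$ of the choices made
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:blocks}
There is an absolute constant $C_0$ such that, with $\Delta=C_0\Lambda^{14}K^4\log N$, every ordered partition with the given sizes satisfies
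\[
e^{-\Delta}\le\rho:=\frac{\prod_bZ(B_b)}{Q\,\widehat V_1(X)}\le e^{\Delta}.
\]
Algorithm~\ref{alg:blocks} takes $(N^K\log2\Lambda)^{O(1)}$ time.
\end{proposition}

The proof is in \S\ref{app:blocks}. It adapts the rescaling argument of Barvinok and Samorodnitsky~\cite{BS}. What matters here is that $\Delta$ is polynomial in $K$ and in the effect $\Lambda$ of a \emph{single} swap. Two blocks of the same size may have weights that differ by a factor $e^{\Theta(K)}$.

\subsection{Sampling from the Posterior Distribution}

For $\|\cv\|=N$, list the block sizes in nondecreasing order and let $W(\cv)$ be the corresponding value $\widehat V_1(X)$. Put
\[
\cv!=\prod_kc_k!,\qquad \widehat Z=\sum_{\|\cv\|=N}\frac{G(\cv)W(\cv)}{\cv!}.
\]

\begin{algorithm}[h]
\caption{\texttt{Trial}$(X)$}\label{alg:trial}
\begin{algorithmic}
\STATE Draw $\cv$ with probability $G(\cv)W(\cv)/(\cv!\,\widehat Z)$
\STATE Draw the blocks with Algorithm~\ref{alg:blocks} and compute $\rho$
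\STATE Draw a hierarchy on each block by \eqref{eq:trellis} and a top tree by \eqref{eq:top}, forming $\tree$
\STATE With probability $\rho\,e^{-\Delta}\phi(\tree)/\bar\phi(\tree)$ \textbf{return} $\tree$; otherwise \textbf{reject}
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:trial}
Algorithm~\ref{alg:trial} returns each hierarchy $\tree$ with probability $\phi(\tree)/(e^\Delta\widehat Z)$. An accepted hierarchy therefore has distribution exactly $P(\tree|X)$. The acceptance probability is at least $e^{-2\Delta}Z(X)/\bar Z$.
\end{proposition}

See \S\ref{app:trial} for the proof. It remains to bound $\bar Z/Z(X)$ and $\Lambda$. Long chains of very unbalanced splits threaten both bounds. When $a>0$, rotating such a chain increases the prior by more than the energy can offset, so these chains are unlikely for every admissible energy.

\begin{proposition}\label{prop:structure}
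Let $\psi$ be $(a,\alpha,\beta)$-admissible with $a>0$ and $\alpha<1$. For $K$ sufficiently large, let $k_0$ be the largest positive integer with
\begin{equation}\label{eq:k0}
\big(K/(2k_0)\big)^a\ge36\exp\big(2\beta(2k_0)^\alpha\big).
\end{equation}
Then, with constants depending only on $a,\alpha,\beta$:
\begin{enumerate}
\item[(i)] $\log(\bar Z/Z(X))=O(Nk_0^{\alpha-1})$.
\item[(ii)] $\Lambda=e^{O(K)}$. If $\alpha=0$ then $\Lambda=K^{O(1)}$. If $\psi$ is stable then $\Lambda=(\log K)^{O(1)}$.
\end{enumerate}
\end{proposition}

The proof is in \S\ref{app:structure}. Choosing $K$ gives our main result.

\begin{theorem}\label{thm:main}
Fix $a>0$, $0\le\alpha<1$ and $\beta>0$. Given black-box access to an $(a,\alpha,\beta)$-admissible potential, one can sample exactly from $P(\tree|X)$ in expected time
\begin{enumerate}
\item[(i)] $\exp\big(O(N/(\log\log N)^{(1-\alpha)/\alpha})\big)$ if $0<\alpha<1$;
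\item[(ii)] $\exp(O(N^{1-c}))$, for some $c=c(a,\beta)>0$, if $\alpha=0$;
\item[(iii)] $\exp(N^{4/5}\log^{O(1)}N)$ if the potential is stable.
\end{enumerate}
\end{theorem}

When only small clusters carry energy, the same algorithm runs in polynomial time, and the uniform prior is allowed.

\begin{corollary}\label{cor:local}
Fix $a\ge0$, $\beta$ and $K$. If $\psi$ is $(a,0,\beta)$-admissible and $E(L,R)=0$ whenever $|L\cup R|>K$, then exact sampling takes expected time $N^{O(1)}$.
\end{corollary}

\subsection{Computing the Partition Function and Marginals}

The acceptance probability is a known multiple of $Z(X)$, so counting rejections estimates the partition function.

\begin{corollary}\label{cor:Z}
In each case of Theorem~\ref{thm:main} and Corollary~\ref{cor:local}, let $T$ be the stated time bound, and let $0<\epsilon\le1$. In expected time $O(T/\epsilon^2)$ one can estimate $Z(X)$ to relative error $\epsilon$. In expected time $O(NT/\epsilon^2)$ one can estimate the marginal probabilities of all clusters to additive error $\epsilon$. Each guarantee holds with probability at least $3/4$.
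\end{corollary}

Theorem~\ref{thm:main} and both corollaries are proved in \S\ref{app:main}.

\section{Limits of Subexponential Inference}

Neither hypothesis of Theorem~\ref{thm:main} can be dropped, even for crude approximations. We use \emph{coarse inference} to mean either of two tasks: sampling within total variation distance $1/2$ of the posterior, or estimating $Z(X)$ within a factor $2$ with probability $2/3$.

\begin{theorem}\label{thm:query}
Fix $a,\alpha\ge0$ and $\beta>0$, and let $N$ be a sufficiently large power of two. Consider randomized algorithms that work for every $(a,\alpha,\beta)$-admissible potential. Each of the following requires $2^{\Omega(N)}$ expected evaluations of $\psi$ on some input:
\begin{enumerate}
\item[(i)] coarse inference, if $a=0$;
\item[(ii)] coarse inference, if $\alpha\ge1$;
\item[(iii)] finding a MAP hierarchy with probability $2/3$, for any $a$ and $\alpha$.
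\end{enumerate}
\end{theorem}

The proof is in \S\ref{app:query}. Together with the upper bounds, it classifies the family completely.

\begin{corollary}
For fixed $a,\alpha\ge0$ and $\beta>0$, black-box $(a,\alpha,\beta)$-admissible potentials admit exact sampling in expected time $2^{o(N)}$ if and only if $a>0$ and $\alpha<1$. The same holds for estimating $Z(X)$ within a factor $2$.
\end{corollary}

The exponent in Theorem~\ref{thm:main}(ii) approaches $1$ as $\beta$ grows. The next result shows that this is unavoidable under the randomized form of the Satisfiability Hypothesis of Stearns and Hunt~\cite{SH}, which says that formulas of length $n$ cannot be decided in time $\exp(n^{1-\Omega(1)})$.

\begin{theorem}\label{thm:hard}
For every $\delta\in(0,1)$ there is a constant $\beta$ with the following property. Suppose that coarse inference can be done in expected time $\exp(O(N^{1-\delta}))$, on a randomized Turing machine, for Kingman's prior with polynomial-time computable energies in $\{0,\beta\}$. Then 3SAT formulas of length $n$ can be decided with bounded error in time $\exp(n^{1-\delta^2+o(1)})$.
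\end{theorem}

See \S\ref{app:hard} for the proof.

\section{Examples}\label{sec:examples}

Multiplying $\psi$ by a constant leaves the posterior unchanged and rescales $Z(X)$ by a known amount, so we do this freely.

\subsection{Linkage Functions with a Coalescent Prior}

\paragraph{Probabilistic Model.} Kingman's coalescent \cite{Kingman} induces the Yule distribution on hierarchies \cite{Aldous}. It can be generated by giving each node of size $s$ a left child of uniform size in $\{1,\dots,s-1\}$ and then labeling the leaves uniformly. The probability of $\tree$ is thus proportional to $\prod(|S|-1)^{-1}$, taken over its non-singleton clusters $S$. Since
\[
\frac1{s-1}=\frac2s\,e^{-E_0(s)},\qquad E_0(s)=\log\frac{2(s-1)}s\in[0,\log2],
\]
this prior corresponds to $a=1$, with $\log2$ added to $\beta$.

\paragraph{Results.} Let $d_{ij}\in[0,1]$ be arbitrary dissimilarities. Let the energy be $\beta$ times the minimum, maximum or average of $d_{ij}$ over $L\times R$. Theorem~\ref{thm:main}(ii) applies to all three, and to any other bounded score, such as a normalized cut or a learned linkage. Average linkage is stable, so part (iii) applies to it. If a bounded score is multiplied by $\min(|L|,|R|)^\alpha$ with $0<\alpha<1$, to give large splits more weight, then part (i) applies.

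\subsection{Jet Physics and Graph Objectives}

\paragraph{Probabilistic Model.} The jet potential of \cite{trellis} is proportional to $t_S^{-2}\exp(-\lambda(t_L+t_R)/t_S)$, where $t_S$ is the squared mass of $S=L\cup R$.

\paragraph{Results.} Suppose every constituent has mass at least $m$ and energy at most $\kappa m$. Then $m^2|S|^2\le t_S\le\kappa^2m^2|S|^2$, so the potential is $(4,0,\lambda+4\log\kappa)$-admissible. Theorem~\ref{thm:main}(ii) applies for fixed $\kappa$ and $\lambda$. Our upper bounds do not cover unrestricted jets. Nor do they cover Dasgupta's cost or the correlation clustering energy of \cite{trellis} at constant temperature, which can grow superlinearly.

\section{Related Work}

The model and the $O(3^N)$ algorithms come from \cite{trellis}. The sparse trellis proposed there discards hierarchies, so it changes the posterior. A* search accelerates MAP inference in practice \cite{astar}, and sequential Monte Carlo gives consistent estimators \cite{Teh,Wang,Yang}. To our knowledge, none of these methods has a subexponential worst-case guarantee for the classes studied here.

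Fast subset convolution \cite{BHKK} evaluates \eqref{eq:trellis} in $2^NN^{O(1)}$ operations when $\psi$ factors into functions of $L$, $R$ and $L\cup R$. Kohonen and Corander \cite{KC} use it for flat clustering posteriors. Stoian \cite{Stoian} recently lowered the base $3$ for min-sum subset convolution. These algorithms remain exponential.

The closest earlier work is that of Barvinok and Samorodnitsky \cite{BS}. They approximate weighted counts of perfect matchings in a complete $k$-uniform hypergraph within a polynomial factor, when $k$ and the ratio between any two weights are fixed. The idea of removing one block, rescaling, and summing the second-order errors is theirs. Proposition~\ref{prop:blocks} makes it quantitative for blocks of mixed and growing sizes, under a condition on single swaps. The minimum in \eqref{eq:V} is a capacity in the sense of Gurvits \cite{Gurvits}. Scaling was used for importance sampling of permanents by Beichl and Sullivan \cite{BeS}, and sequential rejection was used for exact sampling of dense matchings by Huber \cite{Huber}. Rotating pairs of nodes along a path to decrease $\sum_S\log|S|$ is the idea behind the analysis of splay trees \cite{ST}. We use it in a counting argument.

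The Exponential Time Hypothesis has recently been reported false; see \cite{MIT}, which discusses the weaker hypothesis of \cite{SH} as a replacement. None of our results uses the Exponential Time Hypothesis or its refutation.

\section{Conclusion}

For black-box admissible potentials, exact posterior sampling takes subexponential time precisely when the prior penalizes cluster size and the energy grows sublinearly. In that range, sampling is provably easier than finding the MAP hierarchy. The bounds are asymptotic and their constants are large, so we make no claim of practical speed at small $N$. We do not know whether stable potentials with $a>0$ admit polynomial-time sampling at every fixed temperature.

\begin{thebibliography}{99}\small
\bibitem{trellis} C.~S. Greenberg, S. Macaluso, N. Monath, J.-A. Lee, P. Flaherty, K. Cranmer, A. McGregor and A. McCallum. Data structures \& algorithms for exact inference in hierarchical clustering. arXiv:2002.11661, 2020.
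\bibitem{BS} A. Barvinok and A. Samorodnitsky. Computing the partition function for perfect matchings in a hypergraph. \emph{Combin. Probab. Comput.} 20, 2011.
\bibitem{SH} R.~E. Stearns and H.~B. Hunt III. Power indices and easier hard problems. \emph{Math. Systems Theory} 23, 1990.
\bibitem{Kingman} J.~F.~C. Kingman. The coalescent. \emph{Stochastic Process. Appl.} 13, 1982.
\bibitem{Aldous} D. Aldous. Probability distributions on cladograms. In \emph{Random Discrete Structures}, Springer, 1996.
\bibitem{astar} C.~S. Greenberg et al. Exact and approximate hierarchical clustering using A*. arXiv:2104.07061, 2021.
\bibitem{Teh} Y.~W. Teh, H. Daum\'e III and D. Roy. Bayesian agglomerative clustering with coalescents. \emph{NIPS}, 2007.
\bibitem{Wang} L. Wang, A. Bouchard-C\^ot\'e and A. Doucet. Bayesian phylogenetic inference using a combinatorial sequential Monte Carlo method. \emph{J. Amer. Statist. Assoc.} 110, 2015.
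\bibitem{Yang} H. Yang, A.~K. Moretti, S. Macaluso, P. Chlenski, C.~A. Naesseth and I. Pe'er. Variational pseudo marginal methods for jet reconstruction in particle physics. \emph{TMLR}, 2024.
\bibitem{BHKK} A. Bj\"orklund, T. Husfeldt, P. Kaski and M. Koivisto. Fourier meets M\"obius: fast subset convolution. \emph{STOC}, 2007.
\bibitem{KC} J. Kohonen and J. Corander. Computing exact clustering posteriors with subset convolution. arXiv:1310.1034, 2013.
\bibitem{Stoian} M. Stoian. Truly sub-$3^n$ min-sum subset convolution and join ordering. arXiv:2610.10282, 2026.
\bibitem{Gurvits} L. Gurvits. Van der Waerden/Schrijver--Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all. \emph{Electron. J. Combin.} 15, 2008.
\bibitem{BeS} I. Beichl and F. Sullivan. Approximating the permanent via importance sampling with application to the dimer covering problem. \emph{J. Comput. Phys.} 149, 1999.
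\bibitem{Huber} M. Huber. Exact sampling from perfect matchings of dense regular bipartite graphs. \emph{Algorithmica} 44, 2006.
\bibitem{ST} D.~D. Sleator and R.~E. Tarjan. Self-adjusting binary search trees. \emph{J. ACM} 32, 1985.
\bibitem{MIT} MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650, 2026.
\bibitem{Dinur} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM} 54, 2007.
\bibitem{PY} C.~H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. System Sci.} 43, 1991.
\bibitem{FGLSS} U. Feige, S. Goldwasser, L. Lov\'asz, S. Safra and M. Szegedy. Interactive proofs and the hardness of approximating cliques. \emph{J. ACM} 43, 1996.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:blocks}}\label{app:blocks}

All constants in this subsection are absolute. Put $\Gamma=\Lambda^2$. Call a distribution $\nu$ on the $k$-subsets of an $n$-set \emph{flat} if a swap changes the probability by a factor of at most $\Gamma$. We write $D$ for a random set with distribution $\nu$.

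\begin{lemma}\label{lem:flat}
Let $\nu$ be flat, let $n\ge2k\ge2$, and put $p=2\Gamma k/n$.
\begin{enumerate}
\item[(a)] $\nu(i\in D)\le p$, and $\nu(i,j\in D)\le p^2$ for $i\ne j$.
\item[(b)] If $\sum_if_i=0$, then $\Var_\nu f(D)\ge\|f\|_2^2/(2\Gamma^3n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Exchanging $i$ and $j$ gives
\[
(n-k)\,\nu(i\in D)=\sum_j\nu(i\in D,\,j\notin D)\le\Gamma\sum_j\nu(j\in D,\,i\notin D)\le\Gamma k.
\]
Given $i\in D$, the set $D\setminus\{i\}$ has a flat distribution on the $(k-1)$-subsets of the other $n-1$ elements. The same inequality then gives $\nu(j\in D\mid i\in D)\le\Gamma(k-1)/(n-k)\le p$.

(b) Draw $D$, then draw $i\in D$ and $j\notin D$ uniformly, and let $D'$ be the resulting swap. The distribution of $D'$ is at most $\Gamma\nu$ pointwise. Hence
\[
\EE(f_i-f_j)^2=\EE\big(f(D)-f(D')\big)^2\le2(1+\Gamma)\Var_\nu f(D)\le4\Gamma\Var_\nu f(D).
\]
Any ordered pair of distinct elements can be mapped to any other by at most two transpositions, and a transposition either fixes $D$ or swaps it. The probabilities of any two values of $(i,j)$ are therefore within a factor $\Gamma^2$, so each is at least $1/(\Gamma^2n^2)$. Since $\sum_{i\ne j}(f_i-f_j)^2=2n\|f\|_2^2$, the left side is at least $2\|f\|_2^2/(\Gamma^2n)$.
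\end{proof}

For given $t,S,u$ and $b\ge t$, let $\nu_b$ be the distribution on $k_b$-subsets of $S$ proportional to $Z(D)e^{u(D)}$. Differentiating \eqref{eq:V} gives
\begin{equation}\label{eq:derivs}
\partial_i\Phi_{t,S}(u)=\sum_{b\ge t}\nu_b(i\in D)-1,\qquad
f^{\mathsf T}\nabla^2\Phi_{t,S}(u)f=\sum_{b\ge t}\Var_{\nu_b}f(D).
\end{equation}
Adding a constant to $u$ does not change $\Phi_{t,S}$. If $\max u-\min u\le\log\Lambda$, then every $\nu_b$ is flat.

\begin{lemma}\label{lem:min}
$\Phi_{t,S}$ has a minimizer $u$ with $\max u-\min u\le\log\Lambda$.
\end{lemma}

\begin{proof}
If $t=r$, the function is constant. Otherwise every $k_b<n_t$. Up to an additive constant, $\Phi_{t,S}(u)$ is at least
\[
\sum_{b\ge t}\Big(\max_{|D|=k_b}u(D)-\frac{k_b}{n_t}u(S)\Big).
\]
This expression is positively homogeneous, and it is positive for nonconstant $u$. So a minimizer $u$ exists.

By \eqref{eq:derivs}, for $i\ne j$ the sums $\sum_b\nu_b(i\in D,j\notin D)$ and $\sum_b\nu_b(j\in D,i\notin D)$ are equal, and they are positive. Exchanging $i$ and $j$ shows that the first is at least $\Lambda^{-1}e^{u_i-u_j}$ times the second. Thus $e^{u_i-u_j}\le\Lambda$.
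\end{proof}

It therefore suffices to minimize over $[0,\log\Lambda]^S$. The gradient has norm at most $2N$ and takes $N^{O(K)}$ time to evaluate. Projected gradient descent reaches additive error $1/N$ in $(N\log2\Lambda)^{O(1)}$ iterations. Algorithm~\ref{alg:blocks} needs $N^{O(K)}$ such minimizations, which proves the time bound.

\begin{lemma}\label{lem:step}
If $|S|=n=n_t\ge8\Gamma K^2$ and $k=k_t$, then
\[
\bigg|\log\sum_{B\subset S,\,|B|=k}\frac{Z(B)\,V_{t+1}(S\setminus B)}{V_t(S)}\bigg|=O(\Gamma^7K^4k/n).
\]
\end{lemma}

\begin{proof}
Let $u$ be the minimizer of $\Phi=\Phi_{t,S}$ from Lemma~\ref{lem:min}, with its distributions $\nu_b$. Put $p_b=2\Gamma k_b/n$. Then
\begin{equation}\label{eq:sums}
\sum_{b\ge t}\nu_b(i\in D)=1\quad(i\in S),\qquad \sum_{b\ge t}p_b^2\le4\Gamma^2K/n.
\end{equation}
Fix $B$. Write $\Phi'=\Phi_{t+1,S\setminus B}$, and write $u$ also for its restriction to $S\setminus B$. Let $m_b=\nu_b(D\cap B\ne\emptyset)$, so that $m_b\le kp_b\le1/4$. The definitions give
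\begin{equation}\label{eq:identity}
\frac{Z(B)V_{t+1}(S\setminus B)}{V_t(S)}
=\nu_t(B)\exp\Big(k+\sum_{b>t}\log(1-m_b)\Big)\exp\big(\min\Phi'-\Phi'(u)\big).
\end{equation}

\emph{The first exponent.} By the Bonferroni inequalities and Lemma~\ref{lem:flat}(a), $m_b$ differs from $\sum_{i\in B}\nu_b(i\in D)$ by at most $k^2p_b^2$. Also $|\log(1-m_b)+m_b|\le m_b^2\le k^2p_b^2$. By \eqref{eq:sums},
\[
\Big|k+\sum_{b>t}\log(1-m_b)\Big|\le kp_t+2k^2\sum_{b>t}p_b^2=O(\Gamma^2Kk^2/n).
\]

\emph{The second exponent.} For $j\in S\setminus B$,
\[
\big|\nu_b(j\in D\mid D\cap B=\emptyset)-\nu_b(j\in D)\big|
=\frac{|m_b\,\nu_b(j\in D)-\nu_b(j\in D,\,D\cap B\ne\emptyset)|}{1-m_b}\le2kp_b^2.
\]
Equations \eqref{eq:derivs} and \eqref{eq:sums} give $|\partial_j\Phi'(u)|\le p_t+2k\sum_bp_b^2=O(\Gamma^2Kk/n)$. Hence
\[
\|\nabla\Phi'(u)\|_2^2=O(\Gamma^4K^2k^2/n).
\]
Let $u'$ be the minimizer of $\Phi'$ from Lemma~\ref{lem:min}, shifted so that $f=u'-u$ has sum zero. Every point of the segment from $u$ to $u'$ has range at most $\log\Lambda$, so its block distributions are flat. There are $n-k\ge2K$ elements left and at least $(n-k)/K$ blocks. By Lemma~\ref{lem:flat}(b), the second derivative of $\Phi'$ in direction $f$ is at least $\|f\|_2^2/(2\Gamma^3K)$ along the segment. Taylor's theorem yields
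\[
0\le\Phi'(u)-\Phi'(u')\le\|\nabla\Phi'(u)\|_2\|f\|_2-\frac{\|f\|_2^2}{4\Gamma^3K}
\le\Gamma^3K\|\nabla\Phi'(u)\|_2^2=O(\Gamma^7K^3k^2/n).
\]
Both estimates are uniform in $B$. Sum \eqref{eq:identity} over $B$ and use $k\le K$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $|S|=n=n_t$, and let $J=n!/\prod_{b\ge t}k_b!$ be the number of ordered partitions of $S$ with sizes $k_t,\dots,k_r$. Each such partition satisfies
\[
\Big|\log\frac{J\prod_{b\ge t}Z(B_b)}{V_t(S)}\Big|\le n(1+\log\Lambda).
\]
\end{lemma}

\begin{proof}
Any two $k_b$-sets are related by at most $k_b$ swaps. Replacing every weight in the $b$th sum of \eqref{eq:V} by $Z(B_b)$, for all $b$, therefore changes $\Phi_{t,S}$ by at most $n\log\Lambda$. The new function is convex and symmetric, so it is minimized at $u=0$. Its value there is $\sum_b\log\big(Z(B_b)\binom n{k_b}\big)$. Finally,
\[
J\le\prod_b\binom n{k_b}\le\frac{n^n}{\prod_bk_b!}\le e^nJ.\qedhere
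\]
\end{proof}

Now fix an ordered partition. Let $S_t$ be the set remaining before step $t$, and suppose that the loop ends with $t=\tau$. The probability $Q$ telescopes:
\[
\rho=\prod_{t<\tau}\frac{\sum_BZ(B)\widehat V_{t+1}(S_t\setminus B)}{\widehat V_t(S_t)}
\cdot\frac{J\prod_{b\ge\tau}Z(B_b)}{\widehat V_\tau(S_\tau)}.
\]
Replacing $\widehat V$ by $V$ changes $\log\rho$ by $O(1)$. We have $\sum_tk_t/n_t\le\sum_{i\le N}1/i=O(\log N)$ and $n_\tau<8\Gamma K^2$. Lemmas~\ref{lem:step} and~\ref{lem:tail} now give $|\log\rho|=O(\Gamma^7K^4\log N)$. \qed

\subsection{Proof of Proposition~\ref{prop:trial}}\label{app:trial}

The last line of Algorithm~\ref{alg:trial} uses a valid probability, because $\rho\le e^\Delta$ and $\phi\le\bar\phi$. A hierarchy $\tree$ determines $\cv$, and its blocks can be listed in nondecreasing order of size in $\cv!$ ways. It is proposed with a given listing with probability
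\[
\frac{G(\cv)W(\cv)}{\cv!\,\widehat Z}\cdot Q\cdot\frac{\bar\phi(\tree)}{G(\cv)\prod_bZ(B_b)}
=\frac{\bar\phi(\tree)}{\cv!\,\rho\,\widehat Z}.
\]
Multiplying by the acceptance probability and summing over listings gives $\phi(\tree)/(e^\Delta\widehat Z)$. The same display shows that $\bar Z/\widehat Z=\EE\rho\ge e^{-\Delta}$. The total acceptance probability is therefore $Z(X)/(e^\Delta\widehat Z)\ge e^{-2\Delta}Z(X)/\bar Z$. \qed

\subsection{Proof of Proposition~\ref{prop:structure}}\label{app:structure}

Let $\UU$ be a family of subsets of the dataset that is closed under taking supersets. In each hierarchy, declare some clusters in $\UU$ to be \emph{light}. A light cluster must have exactly one child in $\UU$, and its other child is called its \emph{twig}.

Suppose a light cluster $S$ with twig $B$ has a light parent with twig $B'$. \emph{Rotating} this pair means replacing the cluster $S$ by $B\cup B'$. The result is a hierarchy in which only two splits have changed. For an admissible potential, the rotation multiplies $\phi$ by
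\begin{equation}\label{eq:gain}
\frac{\psi(B,B')\,\psi(S\setminus B,\,B\cup B')}{\psi(S\setminus B,\,B)\,\psi(S,B')}
\ge\Big(\frac{|S|}{|B\cup B'|}\Big)^a\exp\big(-2\beta|B\cup B'|^\alpha\big).
\end{equation}

\begin{lemma}\label{lem:rotate}
Let $h$ be an integer. Suppose that in every hierarchy at most $h$ clusters in $\UU$ are not light. Suppose also that every rotation has $B\cup B'\notin\UU$ and multiplies $\phi$ by at least $36$. Then the number $M$ of clusters in $\UU$ has posterior expectation at most $6h+2$.
\end{lemma}

\begin{proof}
Consider a hierarchy with $M=m$. Its light clusters form vertical chains. Each maximal chain ends just above a distinct non-light cluster in $\UU$, so there are at most $h$ chains. Pairing consecutive nodes from the top of each chain gives at least $(m-2h)/2$ disjoint pairs. Rotate them all. Different pairs affect different splits, so $\phi$ is multiplied by at least $6^{m-2h}$.

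The new hierarchy has at most $m$ clusters in $\UU$. To recover the old one, it suffices to say for each of these whether it was the upper node of a pair and, if so, which child of $B\cup B'$ was $B$. The map is therefore at most $3^m$-to-one, and
\[
P(M=m)\le3^m6^{2h-m}=36^h2^{-m}.
\]
It follows that $\EE M=\sum_{m\ge1}P(M\ge m)\le6h+\sum_{m>6h}36^h2^{1-m}\le6h+2$.
\end{proof}

We also need a deterministic bound. In a hierarchy on $n$ elements, the minimal clusters of size at least $k$ are disjoint. Hence at most $n/k$ splits have both sides of size at least $k$. Grouping these splits dyadically, their total energy is at most
\begin{equation}\label{eq:dyadic}
\sum_{j\ge0}\frac n{2^jk}\,\beta(2^{j+1}k)^\alpha=C_1nk^{\alpha-1},\qquad C_1=\frac{2^\alpha\beta}{1-2^{\alpha-1}}.
\end{equation}

\paragraph{Part (i).} The potential $\bar\psi$ is admissible, so we may apply Lemma~\ref{lem:rotate} to $\bar P$. Let $\UU$ consist of the sets of size greater than $K$. Call a cluster light if one child has size greater than $K$ and the other has size at most $k_0$. By \eqref{eq:k0} we have $2k_0\le K$, and \eqref{eq:gain} is at least $36$.

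A non-light cluster in $\UU$ either has two children larger than $k_0$ or has no child in $\UU$. There are at most $N/k_0$ of each kind. Thus $\EE_{\bar P}M=O(N/k_0)$.

Let $E_{\rm top}=\log(\bar\phi/\phi)$ be the total energy of the splits of clusters in $\UU$. By \eqref{eq:dyadic},
\[
E_{\rm top}\le\beta k_0^\alpha M+C_1Nk_0^{\alpha-1}.
\]
Jensen's inequality gives $Z(X)/\bar Z=\EE_{\bar P}e^{-E_{\rm top}}\ge\exp(-O(Nk_0^{\alpha-1}))$.

\paragraph{Part (ii).} Let $|A|\le K$, and obtain $A'$ from $A$ by exchanging $i$ for $j$. Relabeling maps each hierarchy $\tree$ on $A$ to a hierarchy $\tree'$ on $A'$ with the same prior factor. Writing $E(\tree)$ for the total energy, Jensen's inequality gives
\begin{equation}\label{eq:swap}
\log\frac{Z(A)}{Z(A')}\le\EE_{\tree\sim P(\cdot|A)}\big[E(\tree')-E(\tree)\big].
\end{equation}
By \eqref{eq:dyadic} with $k=1$, the right side is at most $C_1K$. So $\Lambda\le e^{C_1K}$.

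Now let $\alpha=0$ and put $\eta=\frac13(36e^{2\beta})^{-1/a}$. Let $\UU$ consist of the subsets of $A$ that contain $i$. Call a non-singleton cluster $S\in\UU$ light if its child without $i$ has size at most $\eta|S|$. In a rotation, the parent of $S$ has size at most $2|S|$, so $|B\cup B'|\le3\eta|S|$. Thus \eqref{eq:gain} is at least $36$, and $B\cup B'\notin\UU$.

Each non-light cluster in $\UU$ other than $\{i\}$ is at least $e^\eta$ times as large as its child containing $i$. Lemma~\ref{lem:rotate} therefore applies with $h=1+\lceil\eta^{-1}\log K\rceil$, and gives $\EE M=O(\log K)$. Only the splits of clusters containing $i$ change under relabeling. Hence $E(\tree')-E(\tree)\le\beta M$, and \eqref{eq:swap} gives $\Lambda=K^{O(1)}$.

Finally, suppose that $\psi$ is stable. The clusters containing $i$ have distinct sizes, so
\[
E(\tree')-E(\tree)\le\beta\sum_{s=1}^M\frac1s\le\beta(1+\log M).
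\]
By concavity of the logarithm, \eqref{eq:swap} gives $\Lambda=O((\log K)^\beta)$. \qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollaries~\ref{cor:local} and~\ref{cor:Z}}\label{app:main}

Repeat Algorithm~\ref{alg:trial} until it accepts. By Propositions~\ref{prop:blocks} and~\ref{prop:trial}, the output is exact and the expected time is
\begin{equation}\label{eq:time}
\exp\big(O(\Lambda^{14}K^4\log N)\big)\cdot\bar Z/Z(X).
\end{equation}
We choose $K$ as follows and apply Proposition~\ref{prop:structure}.
\begin{enumerate}
\item[(i)] Take $K=\lfloor(\log N)/(28C_1)\rfloor$. Then $\Lambda^{14}\le\sqrt N$ and $k_0=\Theta((\log\log N)^{1/\alpha})$. The bound on $\bar Z/Z(X)$ dominates \eqref{eq:time}.
\item[(ii)] Here $k_0=\Theta(K)$ and $\Lambda\le K^\kappa$ for a constant $\kappa$. Take $c=1/(14\kappa+6)$ and $K=\lceil N^c\rceil$. The exponent in \eqref{eq:time} is $O(N^{1-2c}\log N+N^{1-c})$.
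\item[(iii)] Take $K=\lceil N^{1/5}\rceil$. Both $K^4$ and $N/k_0$ are $O(N^{4/5})$, and $\Lambda=\log^{O(1)}N$.
\end{enumerate}

For Corollary~\ref{cor:local}, we have $\bar Z=Z(X)$ and $\Lambda\le e^{\beta K}$, so \eqref{eq:time} is polynomial in $N$.

For Corollary~\ref{cor:Z}, let $p=Z(X)/(e^\Delta\widehat Z)$ be the acceptance probability. Let $I$ be the number of trials needed for $s=\lceil16/\epsilon^2\rceil$ acceptances. Then $pI/s$ has mean $1$ and variance at most $1/s$. By Chebyshev's inequality it lies within $\epsilon/2$ of $1$ with probability at least $3/4$. In that event $e^\Delta\widehat Zs/I$ estimates $Z(X)$ to relative error $\epsilon$.

For marginals, report the frequency of each cluster in $O(N/\epsilon^2)$ independent samples, with zero for clusters never seen. Hoeffding's inequality and a union bound over the $2^N$ subsets give the claim. \qed

\subsection{Proof of Theorem~\ref{thm:query}}\label{app:query}

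Fix $Y\subset X$ of size $y=\lfloor\gamma N\rfloor$, where $\gamma\le1/4$ is a small positive constant. The \emph{trace} of a set $S$ is $S\cap Y$. In each part we define a null energy, and a planted energy for every $A\subset Y$ with $A\ne\emptyset,Y$. The two will differ on a split $\{L,R\}$ only if one of $L$, $R$ and $L\cup R$ has trace $A$. Write $Z_0$ and $Z_A$ for the two partition functions.

Suppose an algorithm makes $T$ queries in expectation on the null input. Call $A$ \emph{touched} if it is the trace of $L$, $R$ or $L\cup R$ for a queried split, or the trace of a cluster in the output. At most $3T+2N$ sets are touched in expectation. So some $A$ is touched with probability at most $(3T+2N)/(2^y-2)$. Whenever $A$ is untouched, the same random choices produce the same run on the planted input.

Suppose that $Z_A\ge10Z_0$ for every $A$. Then no number estimates both $Z_0$ and $Z_A$ within a factor $2$. Moreover, hierarchies without a cluster of trace $A$ have total planted posterior probability at most $1/10$. Either form of coarse inference must therefore touch each $A$ with probability at least $1/3$, which forces $T=2^{\Omega(N)}$. For (i) and (ii), it remains to prove $Z_A\ge10Z_0$.

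\paragraph{Part (i).} We may assume $\beta\le1$. The null energy is $\beta$ on every split. The planted energy is $0$ if $L\cup R$ has trace $A$, and $\beta$ otherwise.

Put $m=N-y$. Take a hierarchy on $X\setminus Y$ together with an extra leaf $\star$. Replace $\star$ by a hierarchy on $A$, and join the result to a hierarchy on $Y\setminus A$ at a new root. If $\star$ had depth $d$, then at least $d$ splits have planted energy $0$.

Let $\pi_d$ be the probability that $\star$ has depth $d$ in a uniform hierarchy on $m+1$ leaves. Such a hierarchy is an ordered forest of $d$ binary trees on $m$ labeled leaves. Lagrange inversion applied to $F=z+F^2/2$ gives
\[
\pi_d=\frac{m!\,[z^m]F^d}{(2m-1)!!}=\frac{d\,(2m-d-1)!}{(m-d)!\,2^{m-d}\,(2m-1)!!}.
\]
Thus $\pi_1=1/(2m-1)$ and $\pi_{d+1}/\pi_d\ge1-d/m$. It follows that $\pi_d\ge e^{-d^2/m}/(2m)$ for $1\le d\le m/2$. For $d=\lfloor\beta m/2\rfloor$ we obtain $e^{\beta d}\pi_d\ge\exp(\beta^2m/4-O(\log N))$.

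There are at least $(k-1)!$ hierarchies on $k$ leaves, and $(2N-3)!!\le(2N)^y(2m-1)!!$. Therefore
\[
\frac{Z_A}{Z_0}\ge\frac{(|A|-1)!\,(y-|A|-1)!}{(2N)^y}\,e^{\beta d}\pi_d
\ge\frac1{N^2}\Big(\frac y{4eN}\Big)^ye^{\beta d}\pi_d.
\]
The logarithm of the last expression is at least $\beta^2m/4-O(\gamma\log(1/\gamma))N-O(\log N)$. This is $\Omega(N)$ for small $\gamma$.

\paragraph{Part (ii).} The null energy is $\beta\min(|L|,|R|)$ if $|L\cup R|>N/2$, and $0$ otherwise. Follow the larger child from the root until its size is at most $N/2$. The smaller children passed on the way hold at least $N/2$ elements in total. So every hierarchy has null energy at least $\beta N/2$.

The planted energy is the same, except that it is $0$ on those splits of $X$ into equal halves in which one half has trace $A$. A uniform half of $X$ has trace $A$ with probability at least $4^{-y}$. Let $k!\,z_k$ be the partition function on $k$ elements when all energies are zero. Then
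\[
Z_A/Z_0\ge e^{\beta N/2}\,4^{-y}N^{-a}\,z_{N/2}^2/z_N.
\]
We have $z_k\le2^k$, and \eqref{eq:trellis} gives $z_{2k}\ge\frac12(2k)^{-a}z_k^2$. The sequence $f_j=2^{-j}\log z_{2^j}$ is thus bounded above and satisfies $f_{j+1}\ge f_j-O(j2^{-j})$, so it converges. Hence $z_{N/2}^2/z_N=e^{o(N)}$ along powers of two, and $Z_A/Z_0=e^{\Omega(N)}$ for small $\gamma$.

\paragraph{Part (iii).} Use the energies of part (i), with any $a$. A MAP hierarchy for the null input has a cluster of size between $N/3$ and $2N/3$, as every binary tree does. Relabel its leaves so that this cluster has trace $A$. Its null potential is unchanged, and its planted potential is strictly larger. Every planted MAP hierarchy therefore has a cluster of trace $A$. The algorithm must touch each $A$ with probability at least $2/3$, so again $T=2^{\Omega(N)}$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

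We use Dinur's PCP theorem \cite{Dinur} with the standard reduction to bounded occurrence \cite{PY}. Together they give an absolute constant $\gamma>0$ and a polynomial-time map with the following properties. A 3SAT formula of length $n$ is sent to one with $q\le n\log^{O(1)}n$ clauses, in which each variable occurs $O(1)$ times. Satisfiable formulas remain satisfiable. Otherwise, no assignment satisfies more than $(1-\gamma)q$ clauses. By taking disjoint copies we may assume $q\ge n$.

As in \cite{FGLSS}, consider the pairs consisting of a clause and a satisfying assignment of its variables. Two such pairs conflict if they disagree on a variable. Represent each pair by the set of its conflicts, padded with at least one private point to a common constant size $2^{j_0}$. This gives a family $\mathcal F$ of equal-sized subsets of a set $U$ with $|U|=O(q)$. It has $q$ disjoint members in the satisfiable case, and at most $(1-\gamma)q$ otherwise.

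Put $h=\lceil\delta\log_2q\rceil$, and extend $U$ to a dataset $X$ of size $N=q2^h+|U|=O(q^{1+\delta})$. Call a split \emph{rewarded} if its sides can be named $L,R$ so that
\[
L\cap U\in\mathcal F,\qquad R\cap U=\emptyset,\qquad \lfloor\log_2|L|\rfloor<\lfloor\log_2|L\cup R|\rfloor\le h.
\]
Give rewarded splits energy $0$ and all others energy $\beta$. Let $\omega(\tree)$ count the rewarded splits. Up to a known factor, the partition function is $Z'=\EE\,e^{\beta\omega(\tree)}$, with the expectation taken under Kingman's prior.

\paragraph{Unsatisfiable case.} Any two clusters of a hierarchy are nested or disjoint, and all members of $\mathcal F$ have the same size. So the distinct members that occur as $S\cap U$ for a cluster $S$ are pairwise disjoint. The rewarded splits for one member lie on a chain, along which $\lfloor\log_2|L\cup R|\rfloor$ strictly increases within $\{1,\dots,h\}$. Hence every hierarchy has $\omega\le(1-\gamma)qh$.

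\paragraph{Satisfiable case.} Generate the prior as in \S\ref{sec:examples}, and require three things.
\begin{enumerate}
\item The rightmost path splits off $q$ left subtrees of size $2^h$, leaving a subtree of size $|U|$. This has probability at least $N^{-q}$.
\item In each of these $q$ subtrees, successive left children have sizes in $[2^j,2^{j+1})$ for $j=h-1,\dots,j_0$. Each step has conditional probability at least $1/4$.
\item The last of these left children contain $q$ fixed disjoint members of $\mathcal F$, one each, and the rest of $U$ lies in the subtree of size $|U|$. Given the shape, this has probability at least $N^{-|U|}$.
\end{enumerate}
These events force $\omega\ge q(h-j_0)$. Their joint probability is $N^{-O(q)}\ge e^{-Cqh/\delta}$ for an absolute constant $C$.

Choose $\beta\ge4C/(\gamma\delta)$ with $e^\beta$ an integer, so that all potentials are rational. For large $q$,
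\[
\log Z'\ge\beta q(h-j_0)-Cqh/\delta\ge\beta(1-\gamma/2)qh.
\]
In the unsatisfiable case $\log Z'\le\beta(1-\gamma)qh$, so an estimate within a factor $2$ distinguishes the cases. A sampler does too. In the satisfiable case, the posterior probability that $\omega\le(1-\gamma)qh$ is at most $e^{-\beta\gamma qh/2}$. A coarse sample then has $\omega>(1-\gamma)qh$ with probability at least $1/2-o(1)$, which is impossible in the other case. A constant number of samples suffices.

In both reductions the running time is $\exp(O(N^{1-\delta}))\le\exp(n^{1-\delta^2+o(1)})$. \qed

\end{document}
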